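# Limited Independence Separates the Stationary and Non-Stationary Models of Distributionally Robust MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how far the independence assumption in distributionally robust Markov decision processes can be weakened. We keep the state-wise ambiguity sets of Yu and Xu, require only that any $k$ state-wise parameters be independent, and bound the regret of the Markov strategy computed by dynamic programming. Rewards lie in $[0,1]$, and the number $w\ge2$ of states per stage is fixed. For a large horizon $T$ and $2^{-\sqrt T}\le\varepsilon\le1/20$, the least $k$ that guarantees regret at most $\varepsilon T$ is $\Theta((\log T)^{w-2}\log(1/\varepsilon))$. We then consider discounted problems with effective horizon $H$, whose parameters are redrawn at each stage. In the stationary model, $k=O(\log(H/\varepsilon))$ guarantees regret at most $\varepsilon H$. In the non-stationary model, for $w\ge4$ and large $H$, one fixed instance has regret at least $H/3$ with $k$ of order $(\log H)^{w-3}$. The two models coincide under full independence, but they therefore separate under limited independence when $w\ge5$.

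## I. Introduction

A Markov decision process (MDP) is only as reliable as its transition probabilities and rewards, and these usually have to be estimated. Robust MDPs [3]–[5] guard against estimation error by optimizing against the worst parameters in a given set. Distributionally robust MDPs, introduced by Xu and Mannor [2], treat the parameters as random and optimize against the worst distribution in an *ambiguity set*.

Yu and Xu [1] extended this approach to the general ambiguity sets of [6] and reached two conclusions. First, dynamic programming produces a distributionally robust strategy, called the *S-robust strategy*. Second, in discounted problems it does not matter whether the distribution at a state is fixed (the *stationary model*) or may change with time (the *non-stationary model*). Both conclusions assume that all state-wise parameters are mutually independent. Later work retains this assumption [7], and the second conclusion is still given as a reason to study the stationary model alone [8].

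We compare with [1] by weakening only this assumption: any $k$ of the parameters are independent, and nature may couple larger groups as it likes. Suppose that rewards lie in $[0,1]$ and that each stage has at most $w$ states. The table summarizes our results for fixed $w\ge2$, a fixed small regret per stage, and a growing horizon $T$ or $H=1/(1-\gamma)$.

| Model | Sufficient $k$ | Necessary $k$ |
|---|---|---|
| Finite horizon | $O((\log T)^{w-2})$ | $\Omega((\log T)^{w-2})$ |
| Discounted, non-stationary | $O((\log H)^{w-2})$ | $\Omega((\log H)^{w-3})$, for $w\ge4$ |
| Discounted, stationary | $O(\log H)$ | not determined |

Thus the first conclusion of [1] survives approximately under polylogarithmic independence, and in finite horizon each additional state costs exactly one logarithmic factor. The second conclusion fails. The upper bounds hold for arbitrary convex ambiguity sets, with no assumption on mixing or on the size of the parameter fluctuations.

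Earlier work on coupled parameters concerns non-rectangular uncertainty sets [5], [9], [10]. In particular, [11] shows that only rectangular sets admit exact dynamic programming in full generality. These results do not address the order of independence.

The closest technical work is in pseudorandomness, where limited independence is analyzed through sandwiching polynomials [12], [13]. Logarithmic independence is the right order for the Tribes function [13], which is one instance with $w=3$. For circuits of size $s$ and depth $D$, order $(\log s)^{O(D)}\log(1/\varepsilon)$ suffices, and a parity example of Mansour requires $(\log s)^{D-1}\log(1/\varepsilon)$; see [14]. A general branching program of width two computes parity, so positive results such as [15] add independent noise. We need no noise, because different states of an MDP have different parameters. For the same reason, the parity examples do not give our lower bound.

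We borrow several ideas. The exponent $w-2$ and recursive Tribes formulas appear in the coin problem [16]; see also [17]. Programs are decomposed at collisions in [16], [18]. Lemma 2 adapts Richardson iteration, as used in [19]–[21], to pointwise approximation. Lemma 6 follows the method of [22] and removes a $\log\log$ factor from its bound for Tribes. The expansion in Theorem 4 comes from [15].

Section II defines the model. Section III proves matching bounds for finite horizon. Section IV separates the two discounted models, and Section V concludes.

## II. Preliminaries

We write $[w]=\{1,\dots,w\}$, and $\log$ has base two. Inequalities between vectors or matrices are entrywise.

A distributionally ambiguous MDP (DAMDP) has horizon $T$, discount factor $\gamma\in(0,1]$, finite state and action sets, and initial state $s^{ini}$. The parameter $\xi_s=(\mathbf p_s,\mathbf r_s)$ lists the transition probabilities and rewards at state $s$. Its distribution belongs to a state-wise ambiguity set $\mathcal C_s$. We denote by $J(\pi,\mu)$ the expected total discounted reward of strategy $\pi$ when the parameters have joint distribution $\mu$.

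**Assumption 1.** Rewards lie in $[0,1]$, and each $\mathcal C_s$ is nonempty and convex. If $T<\infty$, each state belongs to one stage and each stage has at most $w$ states. If $T=\infty$, there are $w$ states and $\gamma<1$. In both cases $w\ge2$.

This assumption is in force throughout. Our lower bounds use only a polyhedral support and linear constraints on the mean, so their ambiguity sets are in the standard form of [1].

**Definition 1.** For $T<\infty$, the set $\mathcal C^k$ consists of all joint distributions under which each $\xi_s$ has its marginal in $\mathcal C_s$ and any $k$ or fewer of the $\xi_s$ are independent.

For $T=\infty$ there is a parameter $\xi_{s,t}$ for every state and stage, as in [1, Sec. IV]. The *non-stationary* set $\mathcal C^k_{\rm ns}$ requires that each $\xi_{s,t}$ have its marginal in $\mathcal C_s$ and that any $k$ or fewer of them be independent. The *stationary* set $\mathcal C^k_{\rm st}$ also requires that the marginal of $\xi_{s,t}$ not depend on $t$.

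The S-robust value satisfies
$$\tilde v(s)=\max_{\pi_s}\inf_{\mu_s\in\mathcal C_s}\mathbb E_{\mu_s}\sum_a\pi_s(a)\Big[r(s,a)+\gamma\sum_{s'}p(s'|s,a)\tilde v(s')\Big],$$
with value zero beyond the last stage. An S-robust strategy $\pi^*$ plays a maximizer $\pi_s$. We fix one maximizer for each state, so $\pi^*$ is Markov, and it is stationary when $T=\infty$.

**Definition 2.** For any of the sets $\mathcal D$ in Definition 1, the *regret* of $\pi^*$ is
$$\operatorname{Reg}(\mathcal D)=\sup_\pi\inf_{\mu\in\mathcal D}J(\pi,\mu)-\inf_{\mu\in\mathcal D}J(\pi^*,\mu),$$
where $\pi$ ranges over history-dependent randomized strategies.

Under a product distribution, $J$ depends only on the means of the parameters. The problem is then a robust MDP whose uncertainty set at $s$ is the closure of the convex set of means. Its max-min value is $\tilde v(s^{ini})$ and is attained by $\pi^*$, in all three models [1, Thms. 1, 3, 4], [2], [5].

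Let $\mu^\otimes$ be the product of the marginals of $\mu$. Since $\mathcal D$ contains the admissible product distributions,
$$\operatorname{Reg}(\mathcal D)\le\tilde v(s^{ini})-\inf_{\mu\in\mathcal D}J(\pi^*,\mu)\le\sup_{\mu\in\mathcal D}\big|J(\pi^*,\mu)-J(\pi^*,\mu^\otimes)\big|.\tag{1}$$
Our upper bounds control the last expression. They therefore also bound how much the S-robust value overstates the worst-case performance.

## III. Finite Horizon MDPs under Limited Independence

This section determines the order of independence that backward induction needs. We prove sufficiency first and then construct instances that match it.

**Theorem 1.** Let $2\le T<\infty$, $0<\varepsilon\le1/2$, and
$$k\ge(2000w)^w(\log T)^{w-2}\log(1/\varepsilon).$$
For every Markov strategy and every $\mu\in\mathcal C^k$, the expected rewards of any stage under $\mu$ and $\mu^\otimes$ differ by at most $\varepsilon$. In particular, $\operatorname{Reg}(\mathcal C^k)\le\varepsilon T$.

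*Proof.* We represent the process as a product of random maps and approximate this product by functions of few variables. The approximation is built by induction on the rank of the product.

Fix a stage $t_0$, and label the states of each stage by $[w]$, adding dummy states if needed. For $t<t_0$, let $X_{t,x}$ be a successor of state $x$ of stage $t$, sampled from the strategy and the realized parameter. Let $X_{t_0,x}$ equal $1$ with probability equal to the realized reward at that state, averaged over the action, and equal $2$ otherwise. Use separate auxiliary randomness for each state.

The variables $X_{t,x}$ are $k$-wise independent under $\mu$. Under $\mu^\otimes$ they are independent, with the same marginals. Let $M_t$ be the map $x\mapsto X_{t,x}$. The expected reward of stage $t_0$ is the probability that $M_1,\dots,M_{t_0}$, applied in order, send $s^{ini}$ to $1$. Until the last step of the proof, probabilities and expectations refer to independent variables.

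Regard the maps $[w]\to[w]$ as the basis of a real algebra, in which $\alpha\beta$ means $\alpha$ followed by $\beta$. Its $\ell_1$ norm is submultiplicative. For an interval $I=(a,b]$ of stages, put
$$M_I=M_{a,b}=M_{a+1}\cdots M_b,\qquad P_I=\mathbb EM_I,\qquad\rho_q(I)=\Pr(\operatorname{rank}M_I\ge q),$$
where the rank of a map is the size of its image. Both $M_I$ and $P_I$ have norm one. Composition cannot increase rank, so
$$\rho_q(I)\le\prod_i\rho_q(I_i)\quad\text{for disjoint subintervals }I_i\subseteq I.\tag{2}$$

A function has *degree at most $d$* if it is a sum of functions that each depend on at most $d$ variables. A *$(d,\delta)$-approximation* of a function $F$ is a pair $(Q,G)$ of functions of degree at most $d$, on the same variables as $F$, such that
$$\|F-Q\|\le G\ \text{ everywhere},\qquad\mathbb EG\le\delta.$$
If a real function has such an approximation with $d\le k$, then its expectations under $\mu$ and $\mu^\otimes$ differ by at most $2\delta$.

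**Lemma 1.** Suppose that each of at most four disjoint intervals $I_i$ has a $(d,\eta)$-approximation of $M_{I_i}$, where $\eta\le1$. Then any function $F$ of these maps with $\|F\|\le1$ has a $(4d,15\eta)$-approximation.

*Proof.* Let $(Q_i,G_i)$ be the approximations. Extend $F$ multilinearly and evaluate it at the $Q_i$. The error is at most $\prod_i(1+G_i)-1$, whose expectation is at most $(1+\eta)^4-1\le15\eta$. ∎

The next lemma turns approximations that are nearly consistent over one stage into an accurate approximation of the whole product.

**Lemma 2.** For $0\le a<b\le n$, let $Q_{a,b}$ and $G_{a,b}$ have degree at most $d$ in the variables of $(a,b]$, and let $Q_{a,a}$ be the identity. Suppose that
$$\|Q_{a,b-1}M_b-Q_{a,b}\|\le G_{a,b},\qquad\mathbb EG_{a,b}\le\lambda_b.$$
Put $\Lambda=\sum_b\lambda_b$. For every integer $m\ge1$, the product $M_{0,n}$ has an $(m(d+w),\Lambda^m/m!)$-approximation.

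*Proof.* Let $E_{a,b}=Q_{a,b-1}M_b-Q_{a,b}$, which has degree at most $d+w$. Telescoping gives
$$M_{a,n}=Q_{a,n}+\sum_{b=a+1}^nE_{a,b}M_{b,n}.$$
Apply this identity $m$ times. It expresses $M_{0,n}$ as a function of degree at most $m(d+w)$ plus the remainder
$$\sum_{0=b_0<b_1<\dots<b_m\le n}E_{b_0,b_1}\cdots E_{b_{m-1},b_m}M_{b_m,n}.$$
The norm of the remainder is at most $\sum\prod_iG_{b_{i-1},b_i}$, a function of degree at most $md$. The factors of each product use disjoint variables. Its expectation is therefore at most $\sum\prod_i\lambda_{b_i}\le\Lambda^m/m!$. ∎

We now use the fact that different states have different variables. It implies that trajectories which rarely merge also rarely exchange their destinations.

**Lemma 3.** For consecutive intervals $I_1,I_2,I_3$ with union $I$, and $1\le q\le w$,
$$\mathbb E\|M_{I_1}(M_{I_2}-P_{I_2})M_{I_3}\|\le2\rho_{q+1}(I_1)+2\rho_{q+1}(I_3)+4q(1-\rho_q(I)).$$

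*Proof.* By Jensen's inequality, the left side is at most twice the probability that resampling $M_{I_2}$ changes $M_I$. Condition on $M_{I_1}=\alpha$ and $M_{I_3}=\beta$, both of rank at most $q$. Let $\theta$ be the conditional probability that $\operatorname{rank}M_I<q$. It suffices to bound the conditional probability of a change by $2q\theta$. If $\alpha$ or $\beta$ has rank below $q$, then $\theta=1$ and there is nothing to prove.

Otherwise let $x_1,\dots,x_q$ be the image of $\alpha$, and put $Z_i=\beta(M_{I_2}(x_i))$. With probability $1-\theta$ the $Z_i$ are distinct, in which case the trajectories from the $x_i$ never meet. Any given family of trajectories that never meet uses distinct variables, so it has the same probability as for $q$ independent walkers. Hence independent variables $\tilde Z_i$ with the marginals of the $Z_i$ are distinct with probability at least $1-\theta$.

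Replace one $\tilde Z_i$ by an independent copy. With probability at least $1-2\theta$, the old and the new tuple both enumerate the $q$ points in the image of $\beta$, which forces the two copies to agree. Thus two independent copies of $Z_i$ differ with probability at most $2\theta$. A union bound over $i$ finishes the proof. ∎

**Lemma 4.** Define $d_{w+1}=0$ and $d_q=2000w(d_{q+1}\log T+w)$. Let $2\le q\le w+1$ and $\lambda\ge1$. If $\rho_q(I)\ge2^{-\lambda}$, then $M_I$ has a $(d_q\lambda,2^{-\lambda})$-approximation.

*Proof.* We use downward induction on $q$. The case $q=w+1$ is vacuous. For $q\le w$, put $\eta=1/T$ and $d=d_{q+1}\log T+w$.

Cut $I$ from left to right into nonempty blocks $B_1,B_2,\dots$, closing a block as soon as its value of $\rho_{q+1}$ is below $\eta$. The last block may remain unclosed. A subinterval of a block, with its last stage removed, is either empty or has $\rho_{q+1}\ge\eta$. Apply the induction hypothesis with $\lambda=\log T$ and multiply by the last map. This shows that the product over any subinterval of a block has a $(d,\eta)$-approximation.

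The blocks cut an interval $(a,b]\subseteq I$ into pieces $I_1,\dots,I_c$. Define $N_{a,b}$ by taking $M_{I_1}\cdots M_{I_c}$ and replacing $M_{I_i}$ with $P_{I_i}$ for $3\le i\le c-2$. At most four factors remain random. By Lemma 1, $N_{a,b}$ has a $(4d,15\eta)$-approximation $(Q_{a,b},\Gamma_{a,b})$. For $a=b$, take the identity with zero error.

Consider $D_{a,b}=N_{a,b-1}M_b-N_{a,b}$. It vanishes unless $c\ge5$ and $b$ is the first stage of a block $B_j$. In that case exactly one more factor has been averaged, namely that of $B_{j-2}$, and
$$\|D_{a,b}\|\le F:=\|W(M_{B_{j-2}}-P_{B_{j-2}})M_{B_{j-1}}\|\le2.$$
Here $W=M_{B_{j-3}}$ if $c=5$, and $W=P_{B_{j-3}}$ otherwise. These three blocks are closed and lie in $(a,b]$. Lemma 3, with Jensen's inequality in the second case, gives
$$\mathbb EF\le4\eta+4w\theta_j,\qquad\theta_j=1-\rho_q(B_{j-3}\cup B_{j-2}\cup B_{j-1}).$$
Lemma 1 applied to $F/2$ yields $F^+\ge F$ of degree at most $4d$ with $\mathbb EF^+\le\mathbb EF+60\eta$. In the cases where $D_{a,b}$ vanishes, put $F^+=0$.

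Now apply Lemma 2 with $G_{a,b}=\Gamma_{a,b-1}+\Gamma_{a,b}+F^+$. We may take $\lambda_b=94\eta$, plus $4w\theta_j$ when $b$ starts a block $B_j$ with $j\ge4$.

For $j$ in one residue class modulo three, the triples of blocks are disjoint. By (2), $2^{-\lambda}\le\prod_j(1-\theta_j)$ over that class, so its $\theta_j$ sum to at most $\lambda$. Therefore
$$\Lambda\le94+12w\lambda\le60w\lambda.$$
For $m=\lceil330w\lambda\rceil$ we obtain $\Lambda^m/m!\le(e\Lambda/m)^m\le2^{-\lambda}$. The degree is at most $m(4d+w)\le2000w\lambda d=d_q\lambda$. ∎

We return to Theorem 1 and put $\lambda=\log(3/\varepsilon)$. The recursion gives $d_2\le2w(2000w)^{w-1}(\log T)^{w-2}$, and hence $d_2\lambda+w\le k$. If $\rho_2((0,t_0])\ge2^{-\lambda}$, then Lemma 4 proves the claim directly.

Otherwise take the shortest interval $I=(a,t_0]$ with $\rho_2(I)<2^{-\lambda}$. Lemma 4 applies to $I$ without its first stage, so $M_I$ has a $(k,2^{-\lambda})$-approximation. The indicator that the trajectory ends at $1$ lies between
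$$\mathbf 1\{M_I\text{ is constantly }1\}\quad\text{and}\quad\mathbf 1\{1\text{ is in the image of }M_I\}.$$
Under $\mu^\otimes$ their expectations differ by at most $\rho_2(I)$. Each is a linear functional of $M_I$ of norm one, so its expectation changes by at most $2\cdot2^{-\lambda}$ under $\mu$. The total error is at most $3\cdot2^{-\lambda}=\varepsilon$. The regret bound follows from (1). ∎

The next theorem shows that, for fixed $w$, neither the dependence on $T$ nor that on $\varepsilon$ can be improved.

**Theorem 2.** Fix $w\ge2$, let $T$ be sufficiently large, and put $k_0=(\log T/(200w))^{w-2}$. The following hold with $\gamma=1$.

1. If $2^{-\sqrt T}\le\varepsilon\le1/20$ and $k<\frac1{10}k_0\log(1/\varepsilon)$, then some DAMDP has $\operatorname{Reg}(\mathcal C^k)>\varepsilon T$.
2. If $w\ge3$ and $k<k_0$, then some DAMDP has $\operatorname{Reg}(\mathcal C^k)\ge(1-o(1))T$.

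*Proof.* We make the MDP evaluate a formula whose output can be biased without affecting any small group of inputs. A *read-once formula* is a tree of AND and OR gates whose leaves are distinct, possibly negated, variables. We encode true as $+1$ and false as $-1$.

The first lemma is the standard simulation (cf. [17, Prop. 4.6]), with an additional property that we need.

**Lemma 5.** A read-once formula of depth $D$ with $n$ leaves can be evaluated in $n$ stages with at most $D+1$ states each. At stage $i$ only one state, the *reading state*, has a transition that depends on the input, and it depends only on leaf $i$.

*Proof.* Process the leaves from left to right. Call a gate *decided* if an already completed child determines its value, which is then true for OR and false for AND. Before leaf $i$, the state is the highest decided ancestor of that leaf, or the reading state if there is none.

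Let $G$ be the lowest common ancestor of leaves $i$ and $i+1$. If the state is $G$ or a gate above it, the state is unchanged. Otherwise consider the child of $G$ that has just been completed. Its value is that of the recorded gate, or that of leaf $i$ if we are in the reading state. Move to $G$ if this value decides $G$, and to the reading state otherwise. After the last leaf, the value of the formula is obtained in the same way. ∎

For $f:\{\pm1\}^n\to\{\pm1\}$, a *$(d,\delta)$-mask* is a function $h:\{\pm1\}^n\to[-1,1]$ that has no Fourier coefficients of degree below $d$ and satisfies $\mathbb E|f-h|\le2\delta$ for uniform inputs. This is approximate resilience in the sense of [22]. If $d\ge1$, a random sign $Y$ with $\mathbb E[Y|x]=h(x)$ is unbiased, and $\Pr(Y\ne f)\le\delta$.

**Lemma 6.** Fix $j\ge0$, let $\ell$ be a sufficiently large integer, and put $\kappa=\lceil\ell/20\rceil$. There is a read-once formula $f_j$ with an OR root, depth $j+1$ and at most $4^{\ell j}$ leaves that has a $(\kappa^j,\delta_j)$-mask, where $\delta_j=(7\ell)^je^{-\ell/20}$.

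*Proof.* Put $p=2^{-\ell}$. Let $g$ be the OR of $n_0=\lfloor2^\ell\ln2\rfloor$ disjoint ANDs of $\ell$ variables each, so that $\mathbb Eg=O(p)$. Take two uniform inputs whose coordinates agree independently with probability $3/4$. Computing the covariance of their values under $g$ gives
$$\sum_{S\ne\emptyset}2^{-|S|}\hat g(S)^2=4\Big[\big(1-2p+p(3/4)^\ell\big)^{n_0}-(1-p)^{2n_0}\Big]\le3(3/4)^\ell.$$
For large $\ell$, the part of $g$ of degree below $\kappa$ therefore has $L_2$ norm at most $2\cdot2^{\kappa/2}(3/4)^{\ell/2}$.

Every polynomial $u$ of degree at most $\kappa$ on the uniform cube satisfies $\|u\|_2\le e^\kappa\|u\|_1$ [23, Thm. 9.22]. Hence, for $\deg u<\kappa$ and large $\ell$,
$$|\mathbb E[gu]|\le2(e\sqrt2)^\kappa(3/4)^{\ell/2}\|u\|_1\le\theta\|u\|_1,\qquad\theta=e^{-\ell/20}.$$
By the Hahn–Banach theorem, some function $b$ with $|b|\le\theta$ has the same Fourier coefficients as $g$ below degree $\kappa$. Then $h=(g-b)/(1+\theta)$ is a $(\kappa,\theta)$-mask of $g$.

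Start with $f_0=h_0=x_1$, viewed as an OR gate with one input. On disjoint blocks of variables, define
$$f_{j+1}=g\big(-f_j(x^1),\dots,-f_j(x^{\ell n_0})\big),\qquad h_{j+1}=h\big(-h_j(x^1),\dots,-h_j(x^{\ell n_0})\big),$$
where $h$ is extended multilinearly. The AND roots of the formulas $-f_j$ merge with the AND gates of $g$, so the depth grows by one. The number of leaves grows by the factor $\ell n_0\le4^\ell$. Also $|h_{j+1}|\le1$, and each Fourier term of $h_{j+1}$ has degree at least $\kappa^{j+1}$.

Sample the sign $Y_i$ of each block independently, so that $h_{j+1}=\mathbb E[h(-Y)|x]$. Replace each $f_j(x^i)$ by $Y_i$. An AND of $g$ changes only if some input changes and every other input is true in at least one of the two versions. Hence, for large $\ell$,
$$\tfrac12\mathbb E|f_{j+1}-h_{j+1}|\le n_0\ell\delta_j(\tfrac12+\delta_j)^{\ell-1}+\theta\le6\ell\delta_j+\theta\le\delta_{j+1}.\qquad∎$$

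Set $\ell=\lfloor\log T/(8w)\rfloor$. Let $f=f_{w-2}$, with mask $h=h_{w-2}$ and error $\delta=\delta_{w-2}$. Then $f$ has at most $T^{1/4}$ leaves, $\kappa^{w-2}\ge k_0$, and $\ell\delta\to0$.

Let $F$ be the OR of $m$ disjoint copies of $f$, and let $n$ be its number of leaves. Its depth is $w-1$, so Lemma 5 evaluates it with $w$ states per stage. At each reading state, let $\mathcal C_s$ consist of all distributions of a probability vector on the two successors that have mean $(1/2,1/2)$. All other parameters are deterministic.

Under every admissible product distribution, the evaluation ends in "true" with probability $a=\Pr(F=1)$, computed for uniform inputs. A $k$-wise uniform input $x$ gives an element of $\mathcal C^k$, by letting each transition be the point mass dictated by $x$. Suppose that such an input lowers the probability of "true" to $a-\Delta$, where $\Delta>0$.

We complete the DAMDP as follows. After the evaluation, the outcome "true" earns reward $1$ for $N$ stages. At the first stage there are two actions, and each leads along its own path of $\lceil\beta\rceil$ stages, where $\beta=N(1-a+\Delta/\ell)$.

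- The *risky* path earns $\beta$ in total and enters the evaluation at the reading state.
- The *safe* path earns nothing and enters at the state "root decided", which leads to "true".

All other rewards are zero. The construction fits in $T$ stages whenever $n+N+\lceil\beta\rceil+2\le T$.

The safe action always earns $N$. Under product distributions the risky action earns $\beta+Na>N$, so it is the unique S-robust action. Under the coupled input it earns $\beta+N(a-\Delta)$. Thus
$$\operatorname{Reg}(\mathcal C^k)\ge(1-1/\ell)N\Delta.\tag{3}$$

For part 1, take $m=\lfloor\frac12\log(1/(5\varepsilon))\rfloor$, so that $\frac1{10}\log(1/\varepsilon)\le m\le\sqrt T$. Give the input the density $1+\prod_{i=1}^m(-h(x^i))$ relative to the uniform distribution. Its nonconstant Fourier terms have degree at least $m\kappa^{w-2}>k$, so the input is $k$-wise uniform. The probability that all copies are false increases by
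$$\Delta=\big(\mathbb E[-h\mathbf 1\{f=-1\}]\big)^m=\big(\tfrac12\mathbb E[fh]\big)^m\ge(\tfrac12-\delta)^m.\tag{4}$$
This is at least $4^{-m}\ge5\varepsilon$. Take $N=\lfloor T/3\rfloor$. The construction fits because $\beta\le N$ and $n\le T^{3/4}$, and (3) exceeds $\varepsilon T$.

For part 2, take $m=\ell$ and the density $\prod_i(1-h(x^i))$, which is $k$-wise uniform for $k<k_0$. It conditions each block on $Y_i=-1$, so $a-\Delta\le2\ell\delta$. On the other hand, $a\ge1-(3/4)^\ell$. The construction fits with $N=\lfloor(1-2/\ell)T\rfloor$, and (3) equals $(1-o(1))T$. ∎

**Remark 1 (Number of states).** For fixed $\varepsilon$, two states per stage require an order of independence that does not grow with the horizon. Three states require order $\log T$, and four require order $\log^2T$.

## IV. Infinite Horizon MDPs under Limited Independence

We now let $T=\infty$ and write $H=1/(1-\gamma)$. The ambiguity sets no longer depend on the stage, so a formula cannot be built into the MDP. In the non-stationary model, however, nature can supply one through its choice of marginals.

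**Theorem 3 (Non-stationary model).**

1. Let $0<\varepsilon\le1/2$ and $T_0=\lceil H\ln(2/\varepsilon)\rceil$. If $k\ge(2000w)^w(\log T_0)^{w-2}\log(2/\varepsilon)$, then $\operatorname{Reg}(\mathcal C^k_{\rm ns})\le\varepsilon H$.
2. For each $w\ge4$ there is a DAMDP with $w$ states, whose ambiguity sets do not depend on $\gamma$, with the following property. If $H$ is sufficiently large and $k\le(\log H/(200w))^{w-3}$, then $\operatorname{Reg}(\mathcal C^k_{\rm ns})\ge H/3$.

*Proof.* For part 1, apply Theorem 1 with accuracy $\varepsilon/2$ to the first $T_0$ stages. The later stages contribute at most $\gamma^{T_0}H\le\varepsilon H/2$ to (1).

For part 2, take an absorbing *good* state with reward $1$, an absorbing *bad* state with reward $0$, and $w-2$ *working* states, one of which is $s^{ini}$. Each working state has two actions.

- *Stop* has reward $0$. It leads to the good state with probability $0.4$ and to the bad state otherwise.
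- *Continue* has reward $1/2$. Its transition vector may have any distribution on the simplex with $\mathbb Ep(\text{good})=\mathbb Ep(\text{bad})$.

The values $H$, $0$ and $H/2$ at the good, bad and working states solve the S-robust equation, because $1/2+\gamma H/2=H/2>0.4\gamma H$. Hence $\pi^*$ always continues. Stopping guarantees $0.4\gamma H$, so it suffices to find $\mu\in\mathcal C^k_{\rm ns}$ with $J(\pi^*,\mu)=o(H)$.

Put $\ell=\lfloor\log H/(8w)\rfloor$. Let $f=f_{w-4}$, with mask $h$ and error $\delta$ from Lemma 6, and let $F$ be the OR of $\ell$ copies of $f$. By Lemma 5, the working states suffice to evaluate $F$.

Nature plays independent rounds. Each round evaluates $F$ on an input $x$, starting from $s^{ini}$, and then has one closing stage. At that stage the state "true" returns to $s^{ini}$. The state "false" moves to the bad state if a further sign $c$ equals $1$, and to the good state otherwise. Unused working states move to $s^{ini}$. The pair $(x,c)$ has density
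$$1+c\prod_{i=1}^\ell(-h(x^i)).$$
Any $\ell\kappa^{w-4}\ge k$ of these signs are independent and unbiased. In particular $c$ is unbiased, so all marginals are admissible and $\mu\in\mathcal C^k_{\rm ns}$.

A round ends in absorption with probability $\Pr(f=-1)^\ell$, which lies between $4^{-\ell}$ and $(1/2+\delta)^\ell$. By the calculation in (4), the probability of the bad state exceeds that of the good state by at least $(1/2-\delta)^\ell$. The process therefore ends in the good state with probability at most
$$\frac12\left[1-\Big(\frac{1/2-\delta}{1/2+\delta}\Big)^\ell\right]\le2\ell\delta.$$
The expected time to absorption is at most $(\ell4^{\ell(w-4)}+1)4^\ell\le(\ell+1)H^{1/4}$. Consequently $J(\pi^*,\mu)\le(\ell+1)H^{1/4}+2\ell\delta H=o(H)$. ∎

In the stationary model, the number of states affects only the constant.

**Theorem 4 (Stationary model).** For each $w$ there is a constant $C_w$ with the following property. For every DAMDP with $w$ states and every $0<\varepsilon\le1/2$, if $k\ge C_w\log(H/\varepsilon)$, then $\operatorname{Reg}(\mathcal C^k_{\rm st})\le\varepsilon H$.

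*Proof.* We expand the position of the process by degree. We then show that the second moments of the terms decay at a rate that depends only on $w$.

Let $K$ be a nonnegative $w\times w$ matrix with row sums below one. We view it as a Markov chain that is killed with the remaining probability. For a column vector $f$, put
$$\operatorname{Var}_x(f)=(Kf^2)(x)-((Kf)(x))^2,\qquad B(x,z)=\sum_{t\ge0}\operatorname{Var}_x\big(K^t(\cdot,z)\big).$$
The first quantity is the variance of $f$ after one step from $x$, with $f=0$ after killing. In particular, its square root is a seminorm.

**Lemma 7.** Define $L_0=1$ and $L_w=26w^2L_{w-1}^2$. If $\nu$ is a positive row vector with $\nu K\le\nu$, then $\sum_{d\ge0}\nu B^d\le L_w\nu$.

*Proof.* We use induction on $w$, the case $w=0$ being vacuous. Let $\Omega(x,z)=\sum_{t\ge0}K^t(x,z)^2$. Then $B=I-(I-K)\Omega$, so
$$\nu B=\nu-(\nu-\nu K)\Omega\le\nu.\tag{5}$$
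Thus $W(z,x)=\nu(x)B(x,z)/\nu(z)$ is substochastic and has the same eigenvalues as $B$. We must bound the row sums of $\sum_dW^d$.

Suppose that the spectral radius of $B$ is at most $1-1/N$. The entries of $(I-W)^{-1}$ are expected numbers of visits, so each is at most the diagonal entry of its column. Every row sum is then at most the trace, which is at most $wN$. It therefore suffices to prove this spectral bound with $N=26wL^2$, where $L=L_{w-1}$.

The spectral radius does not depend on $\nu$ and is continuous in $K$. We may thus assume that $K$ is positive and that $\nu$ is its Perron probability vector, with $\nu K=\theta\nu$ and $\theta<1$. By (5) and Jensen's inequality, the deficit of row $z$ satisfies
$$\zeta(z):=1-\sum_xW(z,x)\ge(1-\theta)\sum_{t\ge0}\theta^{2t}\nu(z)\ge\nu(z)/2.\tag{6}$$

Choose a state $o$ with $\nu(o)\ge1/w$, and let $U=[w]\setminus\{o\}$. Let $K'$ be the restriction of $K$ to $U$, and define $W'$ from $K'$ and $\nu|_U$ as above. We next compare $W$ with $W'$.

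Fix $z\in U$. Put $a_t(y)=(K')^t(y,z)$ on $U$ and $a_t(o)=0$, and let $b_t=K^t(\cdot,z)-a_t$. Then $b_t(y)$ is the probability, starting from $y$, of being at $z$ at time $t$ after a visit to $o$. Hence $b_0=0$ and
$$0\le b_t\le\sup_iK^i(o,z)\le\nu(z)/\nu(o)\le w\nu(z).$$
The vector $b_{t+1}-Kb_t$ vanishes on $U$ and equals $(Ka_t)(o)\ge0$ at $o$. Moreover, iterating $\nu|_U\ge\nu(o)K(o,\cdot)|_U+\nu|_UK'$ gives $\nu(o)\sum_t(Ka_t)(o)\le\nu(z)$. Using $\nu K\le\nu$ and $b_0=0$, we obtain
$$\sum_{t,x}\nu(x)\operatorname{Var}_x(b_t)\le\sum_t\nu\big(b_{t+1}^2-(Kb_t)^2\big)\le2\nu(o)\sum_tb_{t+1}(o)(Ka_t)(o)\le2w\nu(z)^2.$$
The triangle inequality for the seminorm $(\sum_t\operatorname{Var}_x)^{1/2}$ and (6) now give
$$\sum_{x\in U}\Big(\sqrt{W(z,x)}-\sqrt{W'(z,x)}\Big)^2\le2w\nu(z)\le4w\zeta(z).\tag{7}$$

Let $\tau=(I-W')^{-1}\mathbf 1$ on $U$, and let $\tau(o)=0$. By induction, $1\le\tau\le L$ on $U$, and $W'\tau=\tau-1$ there. Put $c=12wL^2$. For $z\in U$, (7) yields
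$$(W\tau)(z)\le\Big(\sqrt{\tau(z)-1}+\sqrt{4wL\zeta(z)}\Big)^2\le\tau(z)-\tfrac12+c\,\zeta(z),$$
where the cross term is bounded by $\frac12+8wL^2\zeta(z)$. The resulting bound on $W\tau$ also holds at $o$, since $(W\tau)(o)\le L$ and $c\,\zeta(o)\ge6L^2$.

Therefore the positive vector $V=\tau+c\mathbf 1$ satisfies $WV\le V-\frac12\mathbf 1$. Since $V\le13wL^2$, the spectral radius of $W$ is at most $1-1/(26wL^2)$. ∎

Fix $\mu\in\mathcal C^k_{\rm st}$, and sample successors $X_{t,x}$ under $\pi^*$ as in Theorem 1. From now on $M_t$ denotes the zero-one matrix of the map $x\mapsto X_{t,x}$. By stationarity, $P=\mathbb EM_t$ does not depend on $t$. Put $Z_t=M_t-P$.

Let $u_0$ be the indicator row vector of $s^{ini}$, and let $u_t=u_0M_1\cdots M_t$. Expand each $M_i$ as $P+Z_i$, and let $u_t^{(j)}$ collect the terms with exactly $j$ factors $Z_i$. It has degree at most $j$. Grouping the terms with more than $d$ such factors by the position of factor $d+1$ gives
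$$u_t-\sum_{j\le d}u_t^{(j)}=\sum_{b=1}^tu_{b-1}^{(d)}Z_bM_{b+1}\cdots M_t.\tag{8}$$
The $\ell_1$ norm of (8) is at most $2\sum_{b<t}\|u_b^{(d)}\|_1$.

Define the row vectors $m_j$ by $m_j(z)=\sum_t\gamma^t\,\mathbb E_{\mu^\otimes}[u_t^{(j)}(z)^2]$. For $j\ge1$,
$$u_t^{(j)}(z)=\sum_{b=1}^t\sum_xu_{b-1}^{(j-1)}(x)\,(Z_bP^{t-b})(x,z).$$
The last factor depends only on $X_{b,x}$ and has mean zero, so the summands are orthogonal under $\mu^\otimes$. It follows that $m_j=m_{j-1}\tilde B$, where
$$\tilde B(x,z)=\sum_{t\ge0}\gamma^{t+1}\Big[\sum_yP(x,y)P^t(y,z)^2-P^{t+1}(x,z)^2\Big].$$
Take $K=\sqrt\gamma P$. The corresponding matrix $B$ has the same expression, except that the positive term carries $\gamma^{t+1/2}$. Thus $0\le\tilde B\le B$.

The vector $\nu=\mathbf 1^\top(I-K)^{-1}$ is positive and satisfies $\nu K\le\nu$, $m_0\le\nu$ and $\nu\mathbf 1\le2wH$. Write $L=L_w$ and $\sigma=\sum_d\nu B^d$. By Lemma 7, $\sigma\le L\nu$, so $\sigma B=\sigma-\nu\le(1-1/L)\sigma$. Consequently
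$$m_d\mathbf 1\le\sigma B^d\mathbf 1\le2wHL\,e^{-d/L}.\tag{9}$$

Suppose that $k\ge2d$ and $d\ge1$. The reward of stage $t+1$, averaged over the action, is $u_tR_{t+1}$, where $R_{t+1}(x)\in[0,1]$ depends only on $\xi_{x,t+1}$. For $j\le d$, the expectation of $u_t^{(j)}R_{t+1}$ is the same under $\mu$ and $\mu^\otimes$. It vanishes for $j\ge1$, and for $j=0$ it is the expected reward under $\mu^\otimes$. The expectation of $\|u_b^{(d)}\|_2^2$ is also the same under both distributions.

By (8), the Cauchy–Schwarz inequality and (9),
$$|J(\pi^*,\mu)-J(\pi^*,\mu^\otimes)|\le2H\sum_b\gamma^b\,\mathbb E_\mu\|u_b^{(d)}\|_1\le2H\sqrt{wH\,m_d\mathbf 1}\le3w\sqrt L\,H^2e^{-d/(2L)}.$$
This is at most $\varepsilon H$ for $d=\lceil2L\ln(3w\sqrt LH/\varepsilon)\rceil$. The theorem follows from (1). ∎

**Remark 2 (Separation of the two models).** Fix $w\ge5$, take the DAMDP of Theorem 3, and let $k=\lceil(\log H)^{3/2}\rceil$. As $H\to\infty$, the S-robust strategy has regret $o(H)$ in the stationary model and regret at least $H/3$ in the non-stationary model. The proofs show that its worst-case performance is $(1/2-o(1))H$ in the first model and $o(H)$ in the second. Under full independence, both equal $H/2$.

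## V. Conclusion

We determined how far the independence assumption behind the S-robust strategy of [1] can be weakened in finite horizon. With a fixed number $w$ of states per stage, order $(\log T)^{w-2}\log(1/\varepsilon)$ is necessary and sufficient for regret $\varepsilon T$, in the range stated in Theorem 2. For discounted problems with at least five states, the stationary and non-stationary models are no longer equivalent under limited independence.

The discounted bounds are not known to be tight. The exponent in the non-stationary model lies between $w-3$ and $w-2$. In the stationary model, we do not know whether any dependence on $H$ is needed, and our constant $C_w$ is doubly exponential in $w$.
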